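# On the Sharp Uniform Stability of Training Deep Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cong, Ramezani and Mahdavi bounded the transductive uniform stability of gradient descent on graph convolutional networks (GCNs). Their bound is exponential in the number of iterations and doubly exponential in the depth. We sharpen it in two settings. For smooth activations and bounded weights, we replace the degree factor $d^{L+1}$ by $d/d_{\min}$, and we show that the remaining exponential growth does occur. Our main result concerns ReLU GCNs trained from He initialization in the lazy regime. On every graph, the stability constant under logistic loss is *linear* in the number of iterations, the depth and $d/d_{\min}$, plus a remainder. The remainder is polynomial in the depth and, at width $n$ and the usual feature scale, decays as $\tilde O(n^{-1/2})$. We prove that both terms are necessary. In particular, a bound of the original form cannot hold for ReLU networks under logistic loss.

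## 1 Introduction

Cong, Ramezani and Mahdavi [4] explain the poor test accuracy of deep GCNs through *transductive uniform stability*. This is the largest change $\epsilon$ in a prediction when a training node is exchanged with a test node. Consider an $L$-layer GCN trained on $m$ labels by $T$ gradient steps of size $\eta$. Their main theorem (Theorem 4 there) reads

$$
\epsilon\le\frac{2\eta\rho_fG_f}{m}\sum_{t<T}(1+\eta L_f)^t,\qquad \rho_fG_f\asymp L\,d^{L+1}B_w^{2L}B_x^2,\qquad L_f\asymp L\rho_fG_f. \tag{1}
$$

Here $d$ is the maximum degree, and $B_w,B_x\ge1$ bound the weights and the features. They prove analogous bounds for ResGCN, APPNP, GCNII and DGCN.

Two difficulties remain. He initialization has $B_w\approx2\sqrt2$, so the growth rate $L_f$ is at least of order $(8d)^L$. Moreover, (1) is stated for ReLU, but its proof bounds $\sigma'(Z)-\sigma'(\tilde Z)$ by $Z-\tilde Z$, which requires a smooth activation.

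**Contributions.** We answer two questions.

**Q1:** *How much of the growth in (1) is real if only the norms of the weights are known?*

In Section 4 we show that the degree enters once, through $d/d_{\min}$, rather than once per layer. For APPNP and DGCN the bound becomes independent of depth. For GCN, a lower bound shows that the new growth rate is optimal up to a factor $O(L^2B_w^2)$.

**Q2:** *How stable is a ReLU GCN trained from its usual initialization?*

In Section 5 we prove that, under logistic loss and for $\tau\ge1$,

$$
\epsilon\le\frac{\tau}{2m}+\operatorname{poly}\big(L,\log (Nn)\big)\Big(\frac{\tau^3}{B_x}+\frac{\tau^2}{n}\Big),\qquad \tau=16\,\eta T(L+1)\frac{d}{d_{\min}}B_x^2 ,
$$

with high probability. Here $N$ is the number of nodes and $n$ is the width. No exponential is left, and no bound on the trained weights is assumed. The first term is optimal up to a constant. At depth one and bounded $\tau$, the order $1/B_x$ of the second is optimal up to logarithms.

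## 2 Related works

**Stability of GCNs.** Verma and Zhang [16] treat one layer. Cong et al. [4] treat deep models, using the transductive framework of [6]. The closest later result is that of Yang, Li, Feng and Zhuang [18], for stochastic gradient descent and smooth activations. Their growth rate avoids the degree, but contains $B_w^{2L}\|X\|_F^2$, and $\|X\|_F^2=NB_x^2$ for normalized features.

**Capacity bounds.** Rademacher and PAC-Bayesian analyses [7, 10, 15] control the generalization gap but not $\epsilon$. Ju et al. [10] replace the degree by a spectral norm for graph classification. Tang and Liu [15] use the bound $\|P\|_\infty\le\sqrt{d/d_{\min}}$, and pay it in each layer of their GCN.

**Stability of other models.** We use the recursion of Hardt, Recht and Singer [8] and their observation that gradient steps on a convex loss are non-expansive. Stability analyses of wide fully connected networks [12, 14] require smooth activations. For non-smooth convex losses, Bassily et al. [2] find an extra term of order $\eta\sqrt T$. That term vanishes as $\eta\to0$ with $\eta T$ fixed, whereas ours does not.

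**Lazy training.** Comparison with the linearized network goes back to [3, 9]; see [13] for infinitely wide GCNs. Estimates polynomial in depth for fully connected ReLU networks appear in [1, 11, 19]. From Allen-Zhu, Li and Song [1] we borrow the net argument for products of gated matrices, the expansion in sparse gate changes, and the counting of such changes through an $\ell_\infty+\ell_2$ decomposition. We carry these to graphs by averaging over walks. Linearizing on a whole ball of parameters, as in [11], gives an error of order $n^{-1/6}$, which would not match our lower bound. We therefore work on a thinner set containing all trajectories.

## 3 Preliminaries

**Notations and setup.** The graph has $N$ nodes, each with a self-loop, and degrees between $d_{\min}$ and $d$. Let $P_{ij}=(\deg i\,\deg j)^{-1/2}$ on edges and $P_{ij}=0$ otherwise. Put $\kappa=\sqrt{d/d_{\min}}$ and $w_i=\sqrt{\deg i/d_{\min}}$. Then

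$$Pw=w,\qquad 1\le w_i\le\kappa. \tag{2}$$

The rows of the feature matrix $X$ satisfy $\|x_i\|\le B_x$, and the labels are $y_i\in\{0,1\}$. Parameters $\theta=(W^1,\dots,W^L,v)$ carry the Euclidean norm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**GCN architectures.** A model produces logits $g_i$ and predictions $f_i=\tilde\sigma(g_i)$, where $\tilde\sigma$ is the sigmoid.

- *GCN, ResGCN and GCNII* have hidden width $n$, with $H^0=X$, $g=H^Lv$ and
$$H^\ell=\sigma\Big(\big(\alpha PH^{\ell-1}+(1-\alpha)X\big)\big(\beta W^\ell+(1-\beta)I\big)\Big)+rH^{\ell-1}.$$
GCN has $(\alpha,\beta,r)=(1,1,0)$ and ResGCN has $(1,1,1)$. GCNII has $r=0$, $0<\alpha<1$ and $0<\beta\le1$. The last two have input dimension $n$.
- *APPNP and DGCN* have the form $g=\sum_k\pi_k(P)X\big(\beta_kW^k+(1-\beta_k)I\big)v$. The $\beta_k\in[0,1]$ are fixed, and the $\pi_k$ are fixed polynomials whose coefficients are nonnegative and sum to one in total.

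**Training and stability.** The loss $\varphi(g,y)$ is $C^2$ in $g$, with $|\varphi'|\le1$ and $-\mu\le\varphi''\le1$ for some $\mu\in[0,1]$. Logistic loss has $\mu=0$. On a training set $S$ of size $m$, we run

$$\theta^S_{t+1}=\theta^S_t-\frac\eta m\sum_{i\in S}\varphi'\big(g_i(\theta^S_t),y_i\big)\nabla g_i(\theta^S_t)$$

from an initialization $\theta_0$ shared by all $S$. For ReLU we set $\sigma'(0)=0$. Two training sets are *neighbors* if they differ by one exchange. The stability constant is

$$\epsilon=\max_{t\le T}\ \max_{\text{neighbors }S,S'}\ \max_i\big|f_i(\theta_t^S)-f_i(\theta_t^{S'})\big|.$$

## 4 On the worst case under bounded weights

We begin with the assumption of [4].

**Assumption 1.** The iterates satisfy $\|W^\ell\|_2\le B_w$ and $\|v\|\le1$.

For GCN, ResGCN and GCNII, put $b=\beta B_w+1-\beta$, $C_1=\max\{1,\alpha b+r\}$ and

$$G=\kappa B_xC_1^L\big(1+(1-\alpha)bL\big)(1+\beta\sqrt L),\qquad G_2=LG^2+2\sqrt L\,G. \tag{3}$$

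For APPNP and DGCN, put $G=\kappa B_x(1+\max\{1,B_w\})$ and $G_2=2\kappa B_x$.

**Theorem 1.** *Suppose that $\sigma(0)=0$ and that $\sigma,\sigma'$ are 1-Lipschitz.*

*(a) If two neighboring runs satisfy Assumption 1 up to time $T$, then up to that time their predictions differ by at most*
$$\frac{\eta G^2}{2m}\sum_{t<T}\big(1+\eta(G^2+G_2)\big)^t.$$
*If $\eta G^2\le2$, then $G^2+G_2$ may be replaced by $\mu G^2+G_2$.*

*(b) Let $d\ge2$, $B_w\ge1$ and $m$ be even. Put $\Gamma^2=dB_w^{2L-2}B_x^2$, and suppose $\Gamma\ge C$ and $\eta\Gamma^2\le1$. There are a GCN with logistic loss on a graph with $\kappa^2=d$, two neighboring runs, and a time $t_*\le T$, such that Assumption 1 holds up to $t_*$ and the predictions at $t_*$ differ by at least*
$$c\min\Big\{\frac1L,\ \frac{\eta\Gamma^2}{m}\sum_{t<T}(1+c\eta\Gamma^2)^t\Big\}.$$

The proof is in Appendix A. Part (a) removes $\sqrt d$ from the base of the $L$th power in all five bounds of [4]. Part (b) shows that norm bounds alone cannot remove the double exponential in depth. To go further we must use the initialization.

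## 5 A view from random initialization

**Problem setup.** From now on $\sigma$ is ReLU. The initial weights are independent, with $\mathcal N(0,2/n)$ entries in $W^\ell$ and $\mathcal N(0,1/(2n))$ entries in $v$. Fix $\delta\in(0,1/2)$ and put $\iota=\log(2NnL/\delta)$.

- For GCN, the graph and features are arbitrary. Set $G=4\kappa B_x\sqrt{L+1}$ and $\Lambda=(CL\iota)^C$.
- For ResGCN and GCNII, assume that $X$ is entrywise nonnegative and that $\|x_i\|=B_x$. Take $G$ from (3) with $B_w=4$. Set $\Lambda=\big(CL\iota G/(\nu B_x)\big)^C$, where $\nu=1/d$ for ResGCN and $\nu=\beta(1-\alpha)$ for GCNII.

Define

$$\tau=\eta G^2\sum_{t<T}(1+\eta\mu G^2)^t,\qquad \chi=\frac\tau{B_x}+\frac1n,\qquad \zeta=\Lambda\chi\,\tau(1+\tau).$$

For a convex loss, $\tau=\eta TG^2$.

**Theorem 2 (Main theorem).** *If $\eta G^2\le2$ and $\Lambda\chi\le1$, then with probability at least $1-\delta$ over the initialization,*
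$$\epsilon\le\frac{\tau}{2m}+\frac\zeta2 .$$

The proof is in Appendix B. For $\tau\ge1$ the condition $\Lambda\chi\le1$ can be dropped, since the bound otherwise exceeds one. The usual feature scale is $B_x\asymp\sqrt n$, at which hidden units have order one. By homogeneity it is the same as unit features with an output multiplier $\sqrt n$. At this scale $\zeta=\tilde O(n^{-1/2})$ for fixed $L$ and $\tau$.

*Table 1: Growth rate $\lambda$ in the factor $(1+\eta\lambda)^t$ for GCN, up to constants, when $B_w,B_x\ge1$.*

| Result | Activation covered by the proof | Weights | Growth rate |
|---|---|---|---|
| Cong et al. [4] | smooth | bounded | $L^2d^{L+1}B_w^{2L}B_x^2$ |
| Yang et al. [18] | smooth | bounded | $\operatorname{poly}(L)B_w^{2L}\lVert X\rVert_F^2$ |
| Theorem 1 | smooth | bounded | $L^2\kappa^2B_w^{2L}B_x^2$ |
| Theorem 2 (with remainder $\zeta$) | ReLU | He initialization | $\mu L\kappa^2B_x^2$, so $0$ for convex loss |

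Neither term of Theorem 2 can be removed.

**Theorem 3.** *Consider the ReLU GCN with logistic loss, and take $\delta=1/20$.*

*(a) Let $d\ge2$. There is an instance with $N=m+d$ and $\kappa^2=d$ such that, if $dB_x^2\le n$, $\eta G^2\le2$, $\tau\le m$ and $\Lambda\chi\le c$, then $\epsilon\ge c\tau/m$ with probability at least $0.9$.*

*(b) There is an absolute constant $s_*>0$ with the following property. Let $L=1$, $P=I$ and*
$$C\le B_x\le\sqrt n/C,\qquad m\ge CB_x,\qquad \eta B_x^2\le\frac1{Cm},\qquad T=\Big\lfloor\frac{s_*}{\eta B_x^2}\Big\rfloor.$$
*There is an instance with $N=m+1$ on which, with probability at least $0.9$, Assumption 1 holds with $B_w=2$ and $\epsilon\ge c/B_x$.*

The proof is in Appendix D. We draw three conclusions.

- **Depth.** Although $B_w>1$, the leading term for GCN under logistic loss has worst-case order exactly $\eta TL\kappa^2B_x^2/m$.
- **ReLU.** In part (b), fix $n$ and $B_x$ and let $m\to\infty$. Then $\eta T$ stays bounded, so every bound of the form (1) tends to zero, while $\epsilon$ does not. Our example uses logistic loss in place of the ramp loss of [4], so the obstruction comes from the activation alone.
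- **Laziness.** Theorem 2 is informative when $\tau\ll B_x$. Part (b) shows that at bounded $\tau$, vanishing worst-case stability requires $B_x\to\infty$, however wide the network is.

The remainder need not be as small as $1/m$ for the network to generalize. Call $(2y_i-1)(2f_i-1)$ the margin of node $i$, and let $Q=m(N-m)/N$.

**Corollary 1.** *In Theorem 2, suppose that $\zeta\le\gamma/2$ and that $S$ is uniformly random and independent of $\theta_0$. With probability at least $1-2\delta$, the test error exceeds the fraction of training nodes with margin at most $\gamma$ by no more than $C(1+\tau/\gamma)\sqrt{\log(2/\delta)/Q}$.*

For GCN with $B_x\asymp\sqrt n$, a width polynomial in $L,\tau,1/\gamma$ and $\log(N/\delta)$ suffices.

## 6 Conclusion

Under norm bounds alone, a GCN can be doubly exponentially unstable in its depth, but the degree does not compound across layers. From He initialization in the lazy regime, a ReLU GCN has stability linear in time and depth, up to an unavoidable term that does not decay with the number of labels. The exponent in $\Lambda$ is large and has not been optimized. Theorem 3(b) uses one layer, bounded $\tau$ and small steps, so the optimal dependence of the remainder on $L$, $\tau$ and $\eta$ remains open.

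# Supplementary Material

**Organization.** Appendices A, B, C and D prove Theorem 1, Theorem 2, Corollary 1 and Theorem 3. We use Bernstein's inequality, Gaussian concentration and nets of spheres in their standard forms [17].

Two of the lower bounds use *stars* with $d-1$ leaves, in a graph that also has an isolated node. Then $\kappa^2=d$, and $w$ equals $\sqrt d$ at a hub and $\sqrt2$ at a leaf. Direct computation gives $P\mathbf 1\ge w/3$ on a star. By (2), on each star,

$$w/3\le P^\ell\mathbf 1\le w\qquad(\ell\ge1). \tag{4}$$

## A Proof of Theorem 1

### A.1 Upper bound

We first show that $\|\nabla g_i\|\le G$ and $\|\nabla^2g_i\|\le G_2$ on the convex set defined by Assumption 1. By mollification we may take $\sigma\in C^2$ when bounding these Lipschitz constants.

Let $|H|=\max_i\|H_i\|/w_i$. By (2), $|PH|\le|H|$ and $|H\odot H|\le\kappa|H|^2$. Put $\bar B=B_x(1+(1-\alpha)bL)$. Induction gives $|H^\ell|\le C_1^\ell\bar B$.

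Differentiate along a unit direction. Its blocks have norms $u_\ell$ with $\sum_{\ell\le L}u_\ell\le\sqrt L$. Writing $Z^\ell$ for the preactivation, we have

$$\max\{|\dot Z^\ell|,|\dot H^\ell|\}\le C_1|\dot H^{\ell-1}|+\beta u_\ell C_1^{\ell-1}\bar B,$$
$$|\ddot H^\ell|\le C_1|\ddot H^{\ell-1}|+2\beta u_\ell|\dot H^{\ell-1}|+\kappa|\dot Z^\ell|^2 .$$

Hence $|\dot Z^\ell|,|\dot H^\ell|\le\beta\sqrt L\,C_1^{\ell-1}\bar B$ and $|\ddot H^L|\le2\beta^2LC_1^L\bar B+\kappa\beta^2L^2C_1^{2L}\bar B^2$. It follows that

$$|\dot g_i|\le\kappa(|\dot H^L|+|H^L|)\le G,\qquad |\ddot g_i|\le\kappa(|\ddot H^L|+2|\dot H^L|)\le G_2.$$

For APPNP and DGCN, the two bounds follow from the product rule and $\sum_k|\pi_k(P)X|\le B_x$.

The gradient step on $S$ has Jacobian $I-\frac\eta m\sum_{i\in S}(\varphi''\nabla g_i\nabla g_i^\top+\varphi'\nabla^2g_i)$. Its norm is at most $1+\eta(G^2+G_2)$, and at most $1+\eta(\mu G^2+G_2)$ if $\eta G^2\le2$. At any point, the steps on $S$ and $S'$ differ by at most $2\eta G/m$. Unrolling this recursion proves (a), since $f_i$ is $G/4$-Lipschitz. ∎

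### A.2 Lower bound

Take all dimensions equal to one. Let $\sigma(z)=z$ for $z\ge0$ and $\sigma(z)=e^z-1$ for $z<0$. Each star has constant feature $B_x$ or $-B_x$, and all labels are 1. Start from $a:=W^1=0$, $W^\ell=B_w(1-\frac1{4L})$ for $\ell\ge2$, and $v=1/4$.

Let $S$ contain $m/2$ hubs of each sign. Its gradient vanishes, so its predictions remain $1/2$. Let $S'$ replace a negative hub by a positive one.

Consider the region
$$0\le\Gamma a\le\tfrac1{5L},\qquad W^\ell/B_w\in[1-\tfrac1{2L},1]\ \ (\ell\ge2),\qquad v\in[\tfrac18,\tfrac38].$$
By (4), the last preactivation at a positive hub is $z=\Gamma'a$ with $\Gamma/6\le\Gamma'\le\Gamma$, and every preactivation has modulus at most $\Gamma a$. Since $|s|(1-|s|/2)\le|\sigma(s)|\le|s|$, the last preactivation at a negative hub lies in $[-z,-0.9z]$.

The two hub logits therefore satisfy $g_+=vz$, $|g_-|\le vz$, $\partial_ag_+=v\Gamma'$ and $|\partial_ag_-|\le v\Gamma'e^{-0.9z}$. A step on $S'$ increases $a$ by at least

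$$\eta v\Gamma'\Big[\big(\tfrac12+\tfrac1m\big)\big(\tfrac12-\tfrac{vz}4\big)-\big(\tfrac12-\tfrac1m\big)\big(\tfrac12+\tfrac{vz}4\big)e^{-0.9z}\Big]\ge c\eta\Gamma\Big(\Gamma a+\frac1m\Big). \tag{5}$$

Every other weight changes by at most $\eta\Gamma a$.

Let $t_*$ be the first time that $\Gamma a_t>1/(5L)$, or $T$ if that is earlier. By induction and (5), each other weight has moved by time $t\le t_*$ at most
$$\eta\sum_{s<t}\Gamma a_s\le(\eta+C\Gamma^{-2})\,\Gamma a_{t-1}\le\frac1{8L}.$$
So these weights stay in their intervals. Also $a_{t_*}\le2/\Gamma\le B_w$, so Assumption 1 holds. Iterating (5) and using $g_+\ge\Gamma a/48$ proves (b). ∎

## B Proof of Theorem 2

### B.1 A common form for the three architectures

An *array* $E$ has one row $E_i^\ell$ for each node $i$ and layer $\ell\le L+1$. Layers $\ell\le L$ are *hidden*. Let $\|E\|=\max_{i,\ell}\|E_i^\ell\|_2$. A linear map between arrays is a block matrix, and its norm will be the largest sum of spectral norms along a block row. This norm is submultiplicative and dominates the induced norm.

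We rescale each network to the form

$$A=X^\circ+\mathsf M\sigma(Z),\qquad Z=\mathsf WA,\qquad g_i=c_iF_i,\qquad F_i=\phi_iZ:=Z_i^{L+1},$$

with $0\le c_i\le\kappa B_x$. The array $X^\circ$ is fixed, and the fixed map $\mathsf M$ sends each layer only to later layers. The map $\mathsf W$ multiplies hidden layer $\ell$ by $\beta W^\ell+(1-\beta)I$, and layer $L+1$ by $v$.

- **GCN.** Put $s_i^1=\|(PX)_i\|$ and $s^\ell=Ps^{\ell-1}$. If $s_i^\ell=0$, then $H_i^\ell$ vanishes for every $\theta$, and we delete that row. Otherwise we divide it by $s_i^\ell$. By homogeneity, the rows of $A^1$ are unit vectors, and $A^\ell=M^\ell\sigma(Z^{\ell-1})$ with $M^\ell_{ij}=P_{ij}s_j^{\ell-1}/s_i^\ell$ and $M^{L+1}=I$. These matrices are *row-stochastic*. By (2), $c_i=s_i^L\le\kappa B_x$.
- **ResGCN and GCNII.** Divide $X$ by $B_x$ and put $c_i=B_x$. For ResGCN, substitute $H^\ell=X+\sum_{k\le\ell}\sigma(Z^k)$.

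A subscript 0 refers to $\theta_0$. For a parameter direction $U$, let $[U]$ be the corresponding change of $\mathsf W$. It is linear in $U$, and $\|[U]\|\le\|U\|$.

A *mask* $\mathsf D$ multiplies each hidden entry by a number in $[0,1]$ and annihilates layer $L+1$. The mask $\mathsf D_0$ consists of the gates $\sigma'(Z_0)$. A pair $(\theta,\mathsf D)$ is *$p$-admissible* if $\|\theta-\theta_0\|\le p$ and $\mathsf D$ differs from $\mathsf D_0$ in at most $pn$ entries of each row. Its *resolvent* is
$$\mathsf R=(I-\mathsf{WMD})^{-1}=\sum_{k=0}^L(\mathsf{WMD})^k.$$

With the mask given by the gates at $\theta$, the chain rule reads

$$\langle\nabla F_i(\theta),U\rangle=\phi_i\mathsf R[U]A. \tag{6}$$

There is also a *secant mask*, equal to $\mathsf D_0$ wherever the gate has not flipped, for which $\sigma(Z)-\sigma(Z_0)=\mathsf D(Z-Z_0)$ on hidden layers. For this mask,

$$Z-Z_0=\mathsf R[\theta-\theta_0]A_0. \tag{7}$$

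Finally, put $V_q=\nabla F_q(\theta_0)$ and $Y_q=\mathsf R_0[V_q]A_0$.

### B.2 Useful lemmas

Let $K_0=CL^4\iota$ for GCN and $K_0=CL^2G/(\nu B_x)$ otherwise. Let $K=CK_0^5\iota\ge6$, and choose the constant in $\Lambda$ so that $\Lambda\ge3K^{18}$. Put $\omega=\eta T\kappa B_x$ and $p=K^9\chi$. Since $G\ge\kappa B_x$ and $\Lambda\chi\le1$,

$$\kappa B_x\omega\le\tau,\qquad K^9\omega\le p\le1/K,\qquad pn\ge K^9. \tag{8}$$

**Lemma 1.** *With probability at least $1-\delta/2$, the following hold.*

1. *$\|A_0\|,\|\mathsf M\|,\|\mathsf W_0\mathsf M\|\le K_0$, and $\|\mathsf R\|\le K_0$ for all $1/K_0$-admissible pairs.*
2. *Every hidden row of $A_0$ has norm at least $1/(\beta K_0)$.*
3. *$\|\nabla g_i(\theta_0)\|\le G$ for all $i$. For GCN, if the features are constant and nonzero on the component of $i$, then also $\|V_i\|^2\ge L/256$.*

**Lemma 2.** *Outside a further event of probability $\delta/2$, the following hold.*

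1. *$\|V_q\|\le K$, and all hidden entries of $Y_q$ have modulus at most $K/\sqrt n$.*
2. *$|\phi_i\mathsf R_0\mathsf W_0\mathsf ME|\le(K/\sqrt n)\max_{j,\,\ell\le L}\|E_j^\ell\|_1$ for every array $E$.*
3. *Each hidden row of $Z_0$ has at most $pn/2$ entries of modulus at most $p/(K\sqrt n)$.*

The next two lemmas are deterministic consequences of these events.

**Lemma 3.** *Every $p$-admissible pair satisfies*
$$\|(\mathsf R-\mathsf R_0)[V_q]A_0\|\le2K^3\sqrt p,\qquad |\phi_i(\mathsf R-\mathsf R_0)E|\le2K^3\sqrt p\,\|E\|,$$
$$|\phi_i(\mathsf R-\mathsf R_0)[V_q]A_0|\le5K^5p.$$

**Lemma 4.** *Let $\theta=\theta_0+U+U'$, where*
$$U=\sum_q\lambda_qV_q,\quad\sum_q|\lambda_q|\le\omega,\quad\|U'\|\le K^5\omega\sqrt p,\quad\max_q|\langle U',V_q\rangle|\le K^6\omega p. \tag{9}$$
*Then, for all $i$ and $q$,*
$$\|\nabla F_i(\theta)-V_i\|\le K^5\sqrt p,\qquad|\langle\nabla F_i(\theta)-V_i,V_q\rangle|\le K^6p, \tag{10}$$
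$$|F_i(\theta)-F_i(\theta_0)-\langle V_i,U\rangle|\le3K^9\omega p. \tag{11}$$

### B.3 Main result

The events of Lemmas 1 and 2 do not depend on $S$. On any training set and for $t\le T$,
$$\theta_t-\theta_0=\sum_{s<t}\sum_q\lambda_{sq}\nabla F_q(\theta_s),\qquad\sum_{s,q}|\lambda_{sq}|\le\omega.$$
Put $U_t=\sum_{s<t}\sum_q\lambda_{sq}V_q$ and $U_t'=\theta_t-\theta_0-U_t$. If (9) holds at all earlier times, then (10) gives (9) at time $t$. So (9) holds throughout training.

Define the linear model $\hat g_i(U)=g_i(\theta_0)+\langle\nabla g_i(\theta_0),U\rangle$. By (8) and (11),
$$|g_i(\theta_t)-\hat g_i(U_t)|\le\xi:=\Lambda\chi\tau.$$

Let $\Psi_S$ be the gradient step for the linear model, and let $\hat U_t^S$ be its iterates from 0. The Jacobian of $\Psi_S$ is symmetric with spectrum in $[1-\eta G^2,1+\eta\mu G^2]$. Hence $\Psi_S$ is $(1+\eta\mu G^2)$-Lipschitz.

The update of $U_t$ differs from $\Psi_S$ only in the argument of $\varphi'$, so $\|U_{t+1}-\Psi_S(U_t)\|\le\eta G\xi$. Unrolling gives $G\|U_t-\hat U_t^S\|\le\tau\xi$. Similarly, $\|\Psi_S(U)-\Psi_{S'}(U)\|\le2\eta G/m$ for neighbors. We obtain

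$$|g_i(\theta_t^S)-\hat g_i(\hat U_t^S)|\le\zeta,\qquad|\hat g_i(\hat U_t^S)-\hat g_i(\hat U_t^{S'})|\le\frac{2\tau}m. \tag{12}$$

The sigmoid is $1/4$-Lipschitz, and Theorem 2 follows. ∎

### B.4 Proof of Lemma 1

By (8), $n\ge CL^3\iota$, which suffices for all union bounds below. We may assume that $\|v\|\le1$ and that all $n\times n$ initial weight matrices have norm at most 3.

**ResGCN and GCNII.** Admissible parameters have $\|W^\ell\|_2\le4$ and $\|v\|\le2$. By (2), every power of $P$ has row sums at most $\kappa$. Thus the part of $\mathsf R$ from hidden layer $k$ to hidden layer $\ell$ has norm at most $\kappa C_1^{\ell-k}$, and $\|\mathsf R\|\le CL^2\kappa C_1^L$. Also $\|\mathsf M\|\le L\kappa$.

The bounds on $H^\ell$ and $\dot H^\ell$ in A.1 use only $\sigma(0)=0$ and $|\sigma'|\le1$. They give $\|A_0\|\le G/B_x$ and item 3. For item 2, nonnegativity gives $A_i^\ell\ge P_{ii}x_i/B_x$ entrywise for ResGCN, and $A_i^\ell\ge(1-\alpha)x_i/B_x$ for GCNII.

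**GCN.** Here $\|\mathsf M\|\le1$. We omit the subscript 0 on individual layers.

*Step 1: aggregation does not collapse the rows.* For fixed $a,a'$, the symmetry $W\mapsto-W$ and the identity $\sigma(z)\sigma(z')+\sigma(-z)\sigma(-z')=(zz')_+$ give
$$\mathbb E\langle\sigma(aW),\sigma(a'W)\rangle\ge\langle a,a'\rangle,$$
with equality when $a=a'$. Condition on the earlier layers and apply Bernstein's inequality. For all pairs of rows in each layer, the inner product is then within $\|a\|\|a'\|/(100L)$ of its mean.

It follows that $\|A_i^\ell\|^2\le1.02$. Iterating the lower bound through the stochastic matrices gives, for $\ell\ge2$,
$$\|A_i^\ell\|^2\ge\Big\|\sum_j(M^\ell\cdots M^2)_{ij}\,\sigma(Z_j^1)\Big\|^2-0.0102.$$
Each $\|\sigma(Z_j^1)\|_1/\sqrt n$ concentrates at $1/\sqrt\pi>0.55$. These vectors are nonnegative, so their convex combinations have $\ell_1$ norm at least $0.55\sqrt n$, and Euclidean norm at least $0.55$. Therefore $1/2\le\|A_i^\ell\|\le2$ for all rows.

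*Step 2: products along walks.* Let $D_j^\ell$ be the diagonal matrix of gates of $Z_j^\ell$. For arbitrary nodes $j_k,\dots,j_\ell$, define
$$B=W^kD^k_{j_k}\cdots W^\ell D^\ell_{j_\ell},\qquad B'=BW^{\ell+1}.$$
All layers that occur lie in $\{2,\dots,L\}$, and $B$ may be empty. There are at most $CL^2N^L$ such products.

Fix unit row vectors $x,y$. Given the earlier layers, and provided $A^s_{j_s}\ne0$, the factor $W^sD^s_{j_s}$ multiplies the squared norm of the current vector by an average of $n$ independent subexponential variables. They have mean one, by symmetry of each column of $W^s$. We apply Bernstein's inequality with accuracy $1/(2L)$ to each factor, and Gaussian tail bounds to the last matrix of $B'$. The probability that the conclusion of Step 1 holds but one of
$$\tfrac12\le\|xB\|\le2,\qquad\|xB'\|\le4,\qquad|xB'y^\top|\le\tfrac1{8L}$$
fails is at most $CLe^{-cn/L^2}$.

Take a union bound over all products and three families of vectors, with $c'$ a small constant.

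- Coordinate vectors show that every row of $B$ has norm in $[1/2,2]$.
- Split the coordinates into $O(L^2)$ blocks of size at most $c'n/L^2$, and take a $1/2$-net of the sphere of each block. Cauchy–Schwarz over the blocks gives $\|B\|,\|B'\|\le CL$.
- Let $s=\lfloor c'n/(L^2\log n)\rfloor$, and take $1/4$-nets on all pairs of supports of size $s$. There are at most $(9n)^{2s}$ pairs of vectors. So every $s\times s$ submatrix of every $B'$ has norm at most $1/(4L)$.

*Step 3: changing the gates.* An admissible mask changes each $D_j^\ell$ by a diagonal matrix of norm at most one, with at most $n/K_0\le s$ nonzero entries. Expand the modified $B'$ in these changes. A term with $k\ge1$ changes has two outer factors of type $B'$, and $k-1$ inner ones lying between sparse diagonal matrices. Hence the modified product has norm at most
$$CL+\sum_{k\ge1}L^k(CL)^2(4L)^{-(k-1)}\le CL^3.$$

A block row of $(\mathsf W_0\mathsf{MD})^k$ is a sum over walks, with nonnegative weights of total at most one. Each walk contributes such a product, possibly empty, multiplied by masks and possibly by $v$. So $\|\mathsf R\|\le CL^4$ when $\theta=\theta_0$. For admissible $\theta$ we have $\|[\theta-\theta_0]\mathsf{MD}\|\le1/K_0$, and a Neumann series at most doubles this bound. This proves items 1 and 2.

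*Step 4: gradients.* The $W^\ell$-block of $V_i$ is a convex combination of matrices $(A_j^\ell)^\top(D_j^\ell Bv)^\top$, where $B$ runs from layer $\ell+1$ to layer $L$. By Hoeffding's inequality, we may assume that each $D_j^\ell$ has at least $n/3$ open gates. Then $n/12\le\|D_j^\ell B\|_F^2\le4n$.

By Gaussian concentration in $v$, the norm $\|D_j^\ell Bv\|$ is within $1/20$ of $\|D_j^\ell B\|_F/\sqrt{2n}$, except with probability $2e^{-cn/L^2}$. So it lies in $[1/8,2]$ for all walks. Every block of $V_i$, including the $v$-block $A_i^{L+1}$, thus has norm at most 4. If the features are constant on the component, all terms of the convex combination coincide, and every hidden block has norm at least $1/16$. ∎

### B.5 Proof of Lemma 2

Condition on the hidden weights. The arrays and maps $A_0$, $\mathsf D_0$ and the hidden rows of $\mathsf R_0$ do not involve $v$. For any family of at most $2N^2Ln$ vectors $t$ determined by the hidden weights, with probability at least $1-\delta/4$,

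$$|\langle t,v\rangle|\le C\|t\|\sqrt{\iota/n}\quad\text{for all }t\text{ in the family}. \tag{13}$$

*Item 1.* Equation (6) gives $\|V_q\|\le K_0^2$. If $U$ has no $v$-component, then $\langle V_q,U\rangle=\langle v,(\mathsf M\mathsf D_0\mathsf R_0[U]A_0)_q^{L+1}\rangle$. So the hidden part of $V_q$ is the image of $v$ under a linear map of norm at most $K_0^3$. Each hidden entry of $Y_q$ is therefore $\langle t,v\rangle$ with $\|t\|\le K_0^5$. Apply (13).

*Item 2.* We have $\mathsf R_0\mathsf W_0\mathsf M=\mathsf W_0\mathsf N$, where $\mathsf N=\mathsf M+\mathsf M\mathsf D_0\mathsf R_0\mathsf W_0\mathsf M$. The map $\mathsf N$ does not involve $v$, and $\|\mathsf N\|\le2K_0^3$. If $N_{j\ell}$ are its blocks in row $(i,L+1)$, then
$$|\phi_i\mathsf W_0\mathsf NE|\le\sum_{j,\,\ell\le L}\|N_{j\ell}^\top v\|_\infty\|E_j^\ell\|_1.$$
Apply (13) to the columns of these blocks, and sum the block norms.

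*Item 3.* Given the earlier layers, the entries of $Z_i^\ell$ are independent Gaussians with standard deviation $s=\beta\|A_i^\ell\|\sqrt{2/n}$. If $s>0$, each has modulus at most $ps/4$ with probability at most $p/4$. By Chernoff's bound, more than $pn/2$ do so with probability at most $e^{-pn/12}$. Lemma 1 gives $ps/4\ge p/(K\sqrt n)$. A union bound using (8) finishes the proof. ∎

### B.6 Proof of Lemma 3

Put $\mathsf Q=[\theta-\theta_0]\mathsf{MD}+\mathsf W_0\mathsf M(\mathsf D-\mathsf D_0)$. Then $\mathsf R-\mathsf R_0=\mathsf R\mathsf Q\mathsf R_0=\mathsf R_0\mathsf Q\mathsf R$.

Each row of $(\mathsf D-\mathsf D_0)E$ has $\ell_1$ norm at most $\sqrt{pn}\,\|E\|$. Each row of $(\mathsf D-\mathsf D_0)Y_q$ has Euclidean norm at most $K\sqrt p$ and $\ell_1$ norm at most $Kp\sqrt n$. Also $\|\mathsf DY_q\|\le K$. Bounding the two parts of $\mathsf Q$ by Lemmas 1 and 2 gives

$$\|\mathsf QY_q\|\le2K^2\sqrt p,\qquad|\phi_i\mathsf R_0\mathsf QE|\le2K^2\sqrt p\,\|E\|,\qquad|\phi_i\mathsf R_0\mathsf QY_q|\le2K^3p.$$

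The first two claims follow from $\|\mathsf R\|\le K$. The third quantity equals $|\phi_i\mathsf R_0\mathsf Q(Y_q+\mathsf R\mathsf QY_q)|$, which is at most $2K^3p+4K^5p$. ∎

### B.7 Proof of Lemma 4

By (8) and (9), $\|\theta-\theta_0\|\le p$. We show by induction on $\ell$ that at most $pn$ gates flip in each row of layer $\ell$.

Use the secant mask below layer $\ell$, and $\mathsf D_0$ from layer $\ell$ onward. This pair is $p$-admissible by the induction hypothesis, and (7) holds for it in layer $\ell$. In that layer,

$$Z-Z_0=\sum_q\lambda_qY_q+\Big((\mathsf R-\mathsf R_0)[U]A_0+\mathsf R[U']A_0\Big).$$

The entries of the first sum are at most $K\omega/\sqrt n\le p/(2K\sqrt n)$ in modulus. By Lemma 3 and (9), the bracket has norm at most $2K^7\omega\sqrt p$. So in each row, the number of its entries exceeding $p/(2K\sqrt n)$ in modulus is at most
$$16K^{16}(\omega/p)^2\,pn\le pn/2.$$
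Any other flipped entry has initial modulus at most $p/(K\sqrt n)$. There are at most $pn/2$ of these, which completes the induction.

Both the secant mask and the gates at $\theta$ are therefore $p$-admissible. By (7), $\|A-A_0\|\le K^3p$. By (6), for any direction $V$,
$$\langle\nabla F_i(\theta)-V_i,V\rangle=\phi_i(\mathsf R-\mathsf R_0)[V]A_0+\phi_i\mathsf R[V](A-A_0).$$
By Lemma 3, its modulus is at most $3K^4\sqrt p$ for unit $V$, and at most $6K^5p$ for $V=V_q$. This proves (10).

Finally, (7) gives
$$F_i(\theta)-F_i(\theta_0)-\langle V_i,U\rangle=\langle V_i,U'\rangle+\phi_i(\mathsf R-\mathsf R_0)[U]A_0+\phi_i(\mathsf R-\mathsf R_0)[U']A_0.$$
The three terms are bounded by $K^6\omega p$, $5K^5\omega p$ and $2K^9\omega p$. This proves (11). ∎

## C Proof of Corollary 1

Condition on an initialization for which (12) holds. The margins of the network and of the linear model differ by at most $\zeta/2\le\gamma/4$. Apply to the latter the ramp that falls from 1 at $\gamma/4$ to 0 at $3\gamma/4$. This loss dominates the network's error indicator, and is dominated by the indicator that the network's margin is at most $\gamma$. By (12), one exchange changes it by at most $\epsilon'=2\tau/(\gamma m)$.

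Let $\Phi(S)$ be its test average minus its training average. Exchanging a random training node with a random test node shows that $\mathbb E\Phi\le\epsilon'$. One exchange changes $\Phi$ by at most $a=2\epsilon'+1/Q$.

By [5], any function of a uniformly random $m$-subset that changes by at most $a$ under one exchange satisfies $\Pr(\Phi-\mathbb E\Phi\ge t)\le\exp(-2t^2/(3Qa^2))$. Since $Q\le m$, the claim follows. ∎

## D Proof of Theorem 3

### D.1 The term $\tau/m$

Take one star with a constant feature of norm $B_x$, and $m$ isolated nodes with zero features. All labels are 1. The run on the isolated nodes never moves. Exchanging one of them for the hub gives gradient descent on a single node with step $\eta/m$. Thus the first bound of (12) applies with $\tau/m\le1$ in place of $\tau$.

By (4) and Lemma 1, the hub has $\|\nabla g(\theta_0)\|^2\ge cG^2$. Given the hidden weights, its initial logit is a centered Gaussian of variance at most $2dB_x^2/n\le2$. So it has modulus at most $C$ with probability at least $0.95$.

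Each step increases the linearized logit by $(\eta/m)\|\nabla g(\theta_0)\|^2(1-\tilde\sigma(\hat g))$. The total increase is at most 1, so $\hat g$ stays bounded, and the total increase is at least $c_1\tau/m$ for an absolute $c_1>0$. The true logit differs from $\hat g$ by at most $2\Lambda\chi\tau/m$. Taking $\Lambda\chi\le c_1/4$ proves (a). ∎

### D.2 The term $1/B_x$

In our example, a fraction of order $1/B_x$ of the neurons is driven onto a kink of the ReLU. Without the exchanged node they stay there. With it, they cross the kink and then move away.

Notation in this subsection is local. Put $\lambda=1/B_x$ and $h=\eta B_x^2$. It suffices to prove the claim eventually, with a fixed $c$, along every sequence for which
$$\lambda\to0,\qquad n\lambda^2\to\infty,\qquad m\lambda\to\infty,\qquad hm\to0.$$
Indeed, if no constant $C$ worked, the failures would form such a sequence.

**The instance.** Nodes of types $0,1,2,3$ have features $0$, $B_xe_1$, $B_xe_2$ and $B_x(e_1+e_2)/2$ in $\mathbb R^2$. The set $S$ contains:

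- one node of type 0;
- $\lfloor m/2\rfloor$ nodes of type 1, with mean label $\bar y+O(1/m)$, where $\bar y$ is chosen below;
- nodes of type 2 with label 0 in the remaining places.

The set $S'$ replaces the type 0 node by a type 3 node with label 1. Primes refer to the run on $S'$.

Write a neuron's input weights as $(a,b)/\sqrt n$ and its output weight as $u/\sqrt n$. Let $\langle\cdot\rangle$ denote the average over neurons. Then $g_1=\langle u\sigma(a)\rangle/\lambda$ and $g_2=\langle u\sigma(b)\rangle/\lambda$. Let $\rho_k$ be the sum of $(y_i-f_i)/m$ over training nodes of type $k$. One step is

$$
\begin{aligned}
a&\leftarrow a+h\lambda u\big(\rho_1\mathbf 1_{a>0}+\tfrac12\rho_3\mathbf 1_{a+b>0}\big),\\
b&\leftarrow b+h\lambda u\big(\rho_2\mathbf 1_{b>0}+\tfrac12\rho_3\mathbf 1_{a+b>0}\big),\\
u&\leftarrow u+h\lambda\big(\rho_1\sigma(a)+\rho_2\sigma(b)+\tfrac12\rho_3\sigma(a+b)\big).
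\end{aligned} \tag{14}
$$

Here $\rho_3=0$ and $0\le\rho_3'\le1/m$.

Put $R=1+|a_0|+|b_0|+|u_0|$. By Grönwall's inequality, each coordinate moves at most $C_0\lambda R$ while $ht\le1$, on any training set. Since $\|W_0\|_2\to\sqrt2$ and $\|v_0\|\to1/\sqrt2$, Assumption 1 holds with probability tending to one. The initial logits are $O_P(1/(\lambda\sqrt n))=o_P(1)$, and they move at most $C\langle R^2\rangle$. So, with probability tending to one, all logits are bounded by a constant and $\rho_3'\ge c/m$.

Call a neuron *near* if $\min\{|a_0|,|b_0|\}\le C_0\lambda R$. The Gaussian density is bounded, so $\mathbb E[R^2\mathbf 1_{\rm near}]=O(\lambda)$. The other neurons never change the sign of $a$ or $b$.

**Step 1: the residual changes sign.** Sum (14), separate the near neurons, and use the law of large numbers. Uniformly in time and in both runs,

$$\begin{pmatrix}g_1\\g_2\end{pmatrix}(t)=\mathcal K\,h\sum_{s<t}\begin{pmatrix}\rho_1\\\rho_2\end{pmatrix}(s)+o_P(1),\qquad\mathcal K=\begin{pmatrix}5/4&1/\pi\\1/\pi&5/4\end{pmatrix}.$$

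The entries of $\mathcal K$ are $\mathbb E[\sigma(a_0)^2+u_0^2\mathbf 1_{a_0>0}]$ and $\mathbb E[\sigma(a_0)\sigma(b_0)]$. By Grönwall's inequality, both runs converge in probability, uniformly in the time $s=ht$, to the solution of
$$\dot g=\mathcal K\bar\rho,\qquad g(0)=0,\qquad\bar\rho_1=\tfrac12(\bar y-\tilde\sigma(g_1)),\qquad\bar\rho_2=-\tfrac12\tilde\sigma(g_2).$$

For $\bar y=1/2$, we have $\bar\rho_1(0)=0$ and $\dot{\bar\rho}_1>0$ on some interval $[0,s_*]$ with $s_*\le1$. Fix $\bar y$ slightly below $1/2$. By continuity, $\bar\rho_1$ then increases on $[0,s_*]$ from a negative value to a positive one. Put $I(s)=\int_0^s\bar\rho_1$ and $J_\pm=\max_{s\le s_*}(\mp I(s))$. Note that $J_+>0$.

**Step 2: neurons away from the kink.** Let $\bar\epsilon=1/m+\max_{t\le T,\,k\le2}|\rho_k'-\rho_k|$. Then $\bar\epsilon\le\epsilon+1/m$, and $\bar\epsilon=o_P(1)$ by Step 1.

For neurons that are not near, (14) and Grönwall's inequality bound the difference between the runs by $C\lambda R\bar\epsilon$. They contribute at most $C\bar\epsilon\langle R^2\rangle$ to $|g_1'-g_1|$.

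Every neuron satisfies $|u'-u|\le C\lambda R(\bar\epsilon+\lambda)$. The same bound holds for $|a'-a|$ outside the set $\mathcal N=\{|a_0|\le C_0\lambda R\}$. Put $x=a/(\lambda|u_0|)$. The contribution of the near neurons to $g_1'(T)-g_1(T)$ is then

$$\big\langle u_0|u_0|\,\big(\sigma(x_T')-\sigma(x_T)\big)\mathbf 1_{\mathcal N}\big\rangle+o_P(\lambda). \tag{15}$$

Each summand is $O(R^2)$.

**Step 3: neurons at the kink.** Fix a small $\delta_0>0$. Discard the neurons of $\mathcal N$ for which $R>1/\delta_0$, or $|u_0|<\delta_0$, or $|b_0|<\delta_0$, or $x_0$ is within $\delta_0$ of $\{0,J_+,J_-\}$. Integrating first in $a_0$ shows that their expected absolute contribution is at most $\lambda e(\delta_0)$, where $e(\delta_0)\to0$ as $\delta_0\to0$.

For the remaining neurons, let $\pm$ be the sign of $u_0$. Uniformly over them,
$$x_{t+1}=x_t\pm h(1+o(1))\big(\rho_1\mathbf 1_{x_t>0}+\tfrac12\rho_3\mathbf 1_{b_0>0}\big).$$
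The total displacement due to $\rho_3$ is $O(1/m)$. There are three cases.

- If $x_0<0$, both runs stay negative, and the summand is zero.
- If $x_0>J_\pm$, both runs stay positive and end at $x_0\pm I(s_*)+o_P(1)$. These neurons contribute $o_P(\lambda)$ in total.
- If $0<x_0<J_\pm$, both runs reach $\{x\le0\}$. On $S$ the coordinate then stops, so $\sigma(x_T)=0$. If $u_0<0$, it cannot return on $S'$ either, and the summand is zero. If $u_0>0$, the summand is nonnegative.

Consider the last case with $u_0,b_0>0$. On $S'$, the coordinate can decrease only from positive values, so $x_t'\ge-2h$ throughout. Fix $s_1<s_*$ with $\bar\rho_1(s_1)>0$. After time $s_1$, we have $\rho_1'>0$ and $\rho_3'\ge c/m$. Hence $x'$ becomes positive within $O(m)$ steps, which take time $O(hm)=o(1)$. It stays positive afterwards, and so
$$x_T'\ge I(s_*)-I(s_1)-o_P(1)\ge c.$$

For small $\delta_0$, this applies to all neurons with $u_0,b_0\in[1,2]$ and $x_0\in[J_+/3,2J_+/3]$. Since $n\lambda\to\infty$, they form a fraction at least $c\lambda$ with probability tending to one, and $c$ does not depend on $\delta_0$. Choose $\delta_0$ small and apply Markov's inequality to the discarded neurons. Then (15) is at least $c\lambda$ with probability at least $0.95$, eventually.

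Together with Step 2, this gives
$$g_1'(T)-g_1(T)\ge c\lambda-C(\epsilon+1/m)$$
with probability at least $0.9$. The left side is at most $C\epsilon$, because the logits are bounded. Since $m\lambda\to\infty$, we conclude that $\epsilon\ge c\lambda=c/B_x$. ∎
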